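\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FM}{\mathrm{dist}_{F.M.}}
\newcommand{\W}{\mathrm{dist}_{W}}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Distance between the conditioned random walk\\ and the random walk forced to end at zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk can be turned into a bridge by conditioning it to end at zero, or by subtracting its chord. For centered lattice steps $X$ of unit variance, we prove that the Fortet--Mourier distance between the two rescaled bridges, for the uniform norm, is $O\big(n^{-1/2}\,\E[\min(|X|,\sqrt n)^3]\big)$. Under a finite third moment the exact order is $n^{-1/2}$, with no logarithm. This extends a theorem of Major on the empirical process and the Poisson bridge. The general bound is also attained for regularly varying tails of exponent in $[2,3)$, and for symmetric laws carried by the powers of two. For the latter, the rate $n^{-1/2}$ is equivalent to a finite third moment.
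\end{abstract}

\section{Introduction}

The Brownian bridge $B^{br}$ can be obtained from a Brownian motion $B$ in two ways. One can condition on $B(1)=0$, or one can force the path to end at zero by applying the map
\[
Tf(t)=f(t)-tf(1).
\]
For a rescaled lattice random walk $S_n$, these operations give two different laws, which we denote by $\mu_n$ and $\nu_n$. The conditioned walk stays on the lattice, whereas the forced walk typically leaves it. The forced walk is the easier object. Since $T$ is Lipschitz, any rate in Donsker's theorem, such as that of \cite{CD}, passes to $\nu_n$; see \cite{BCDM} for this principle. Decreusefond and Jacquet \cite{DJ} observe that this argument does not cover $\mu_n$. They treat the conditioned walk separately, through its Radon--Nikodym derivative on $[0,t]$, and obtain the rate $n^{-1/18}\log n$ for Rademacher and centered Poisson steps. Their distinction suggests a question in which the Brownian bridge does not appear: how far is $\mu_n$ from $\nu_n$?

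One may compare each law with $B^{br}$. The approximation of Koml\'os, Major and Tusn\'ady \cite{KMT} has versions for exchangeable steps with finitely many values \cite{BG}, and for bridges whose steps have exponential moments and satisfy further regularity assumptions \cite{DW}. In these cases one gets the bound $n^{-1/2}\log n$. This route cannot give $n^{-1/2}$, because a Brownian path deviates by at least a constant times $\sqrt{\log n/n}$, with high probability, from every function that is affine between the points $k/n$. With polynomial tails, the largest step makes the loss polynomial.

The closest earlier work concerns centered Poisson steps. Up to interpolation, $\mu_n$ is then the law of the uniform empirical process and $\nu_n$ that of the Poisson bridge. Bretagnolle and Massart \cite{BM} coupled these two processes with an error of order $n^{-1/2}\log n$, and Major \cite{Major} showed that their Wasserstein distance is of exact order $n^{-1/2}$. We know of no such result for another step distribution.

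We prove that the exact order is $n^{-1/2}$ for every centered lattice law with a finite third moment. When only the variance is finite, we bound the distance by a truncated third moment, as in the Berry--Esseen theorem, and we show that this bound is attained for two classes of laws.

Both bridges are uniform random orderings of their steps, so they differ only through the multiset of steps. Our main tool is a stability estimate for such orderings. If two values each occupy a positive proportion of $n$ steps, then about $\sqrt n/M$ steps of size at most $M$ can be changed at a cost $O(M)$ in the uniform norm. The change is compensated by rearranging the two frequent values. We then use a Radon--Nikodym derivative, as in \cite{DJ}, but we reveal the steps in decreasing order of size rather than in order of time. The proof also borrows the refinement from coarse to fine scales of \cite{KMT}, and the comparison of a lattice law with a rounded Gaussian law, which appears for instance in \cite{Carter}.

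Section \ref{s:main} states the main results. Section \ref{s:general} introduces the notation and the two general estimates from which they follow. Section \ref{s:proofs} contains the proofs.

\section{Main results}\label{s:main}

We equip $\mathcal C([0,1],\R)$ and $\R^k$ with the uniform norm $\|\cdot\|$. The Wasserstein-1 distance is
\[
\W(\mu,\nu)=\sup_F\Big(\int F\,d\mu-\int F\,d\nu\Big),
\]
where $F$ ranges over the $1$-Lipschitz functions. The Fortet--Mourier distance $\FM$ is obtained by requiring also $|F|\le1$, so that $\FM\le\W$. A random variable appearing as an argument stands for its law.

Throughout the paper, $X,X_1,X_2,\dots$ are independent with a common distribution $\cL$. We assume that $\E X=0$, that $\E X^2=1$, and that $\cL$ is a lattice distribution of span $h$: this is the largest number such that $X\in b+h\Z$ almost surely for some $b$. Let $\Sigma_k=X_1+\dots+X_k$, and let $S_n$ be the piecewise affine process on $[0,1]$ with $S_n(k/n)=\Sigma_k/\sqrt n$. We call $n$ \emph{admissible} if $\P(\Sigma_n=0)>0$. For such $n$, let
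\[
\mu_n=\text{law of $S_n$ given $\Sigma_n=0$},\qquad \nu_n=\text{law of }TS_n .
\]
We write $u_n\asymp v_n$ if $u_n/v_n$ stays between two positive constants, depending on $\cL$, for all large admissible $n$.

\begin{theorem}\label{t:third}
Assume that $\E|X|^3<\infty$. There is a constant $C$, depending on $\cL$, such that for every admissible $n$,
\[
\frac{h}{2\sqrt n}-\frac Cn\le\FM(\mu_n,\nu_n)\le\W(\mu_n,\nu_n)\le\frac{C}{\sqrt n}.
\]
\end{theorem}

Before rescaling, this says that the conditioned walk and $(\Sigma_k-\frac kn\Sigma_n)_{k\le n}$ can be coupled so that their maximal difference has bounded expectation. Since $T$ is $2$-Lipschitz, it also gives, under the same assumption,
\[
\W(\mu_n,B^{br})\le2\,\W(S_n,B)+Cn^{-1/2}.
\]
Rates in Donsker's theorem therefore pass to the conditioned walk as well. This applies to the rate $n^{-1/6}\log n$ of \cite{CD} under a third moment, and to the rate $n^{-1/2}\log n$ of \cite{KMT} under an exponential moment.

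The next theorem gives the exact order for heavier tails.

\begin{theorem}\label{t:rv}
Assume that $x\mapsto\P(|X|>x)$ is regularly varying at infinity with index $-p$, where $2\le p<3$. Then
\[
\FM(\mu_n,\nu_n)\asymp\W(\mu_n,\nu_n)\asymp n\,\P(|X|>\sqrt n).
\]
\end{theorem}

The last one shows that the moment assumption of Theorem \ref{t:third} cannot be weakened.

\begin{theorem}\label{t:lac}
Assume that $\cL$ is symmetric and carried by $\{0\}\cup\{\pm2^kc:\ k\ge0\}$ for some $c>0$. Then
\[
\FM(\mu_n,\nu_n)\asymp n^{-1/2}\,\E\big[(|X|\wedge\sqrt n)^3\big].
\]
In particular, this distance is $O(n^{-1/2})$ if and only if $\E|X|^3<\infty$.
\end{theorem}

\section{General strategy}\label{s:general}

\subsection{Definitions and notations}

\subsubsection{General notations}

For $x\in\R^n$, let $|x|_2$ be its Euclidean norm, and define $\Gamma x\in\R^n$ by
\[
(\Gamma x)_j=\sum_{i\le j}x_i-\frac jn\sum_{i\le n}x_i .
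\]
Let $x^\pi$ be a uniform random permutation of $x$, and let $\Pi(x)$ be the law of $\Gamma x^\pi$. The sequence $(\Gamma x^\pi)_j/(n-j)$ is a martingale. Doob's inequality up to time $\lfloor n/2\rfloor$, together with time reversal, gives
\begin{equation}\label{e:max}
\E\|\Gamma x^\pi\|^2\le32\,|x|_2^2 .
\end{equation}

We use the following classical results, in which $A^r$ is the closed $r$-neighborhood of $A\subset\R^k$.
\begin{itemize}
\item \emph{Duality} \cite[Section 11.8]{Dudley}. The distances $\W(U,V)$ and $\FM(U,V)$ are the minima over all couplings of $\E\|U-V\|$ and $\E[\|U-V\|\wedge2]$ respectively.
\item \emph{Strassen's theorem} \cite[Section 11.6]{Dudley}. If $\lambda(A)\le\gamma(A^r)+\eta$ for all closed $A$, then $\lambda$ and $\gamma$ have a coupling $(U,V)$ with $\P(\|U-V\|>r)\le\eta$.
\item \emph{Gaussian isoperimetry} \cite[Chapter 10]{BLM}. Let $\gamma$ be a Gaussian measure whose coordinates have variance at most $\ell$, and let $\mathcal N$ be the standard normal distribution function. If $\gamma(A)=p$ and $0\le r\le1$, then, with an absolute constant $c>0$,
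\begin{equation}\label{e:iso}
\gamma\big(A^{r\sqrt\ell}\big)\ge\mathcal N\big(\mathcal N^{-1}(p)+r\big)\ge p+cr\min(p,1-p).
\end{equation}
\item \emph{The Efron--Stein inequality} \cite[Chapter 3]{BLM}. If $\xi$ has independent coordinates and $\xi^{(i)}$ is obtained by resampling the $i$-th one, then $\mathrm{Var}f(\xi)\le\frac12\sum_i\E(f(\xi)-f(\xi^{(i)}))^2$.
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. In $m$ draws from a population of zeros and ones, with or without replacement, the number of ones exceeds its mean by at least $t$ with probability at most $e^{-2t^2/m}$. The same holds for the lower tail.
\end{itemize}

\subsubsection{Notations related to the distribution $\cL$}

The local limit theorem \cite[Section 3.5]{Durrett} states that
\begin{equation}\label{e:llt}
\sup_{y\in nb+h\Z}\Big|\frac{\sqrt{2\pi n}}{h}\,\P(\Sigma_n=y)-e^{-y^2/(2n)}\Big|\longrightarrow0 .
\end{equation}
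If $n$ is admissible, then $nb+h\Z=h\Z$. For $0\le M\le\sqrt n$, define
\[
s_n(M)=\E\big[(X^2\wedge n)\ind_{\{|X|>M\}}\big],\qquad
\beta_n(M)=\int_0^Ms_n(x)\,dx=\E\big[(X^2\wedge n)(|X|\wedge M)\big],
\]
and set $\beta_n=\beta_n(\sqrt n)=\E[(|X|\wedge\sqrt n)^3]$. For $M\ge1$ we have $\beta_n(M)\ge\E[(|X|\wedge1)^3]>0$.

Let $\bX=(X_1,\dots,X_n)$. Let $\cA_M$ be the $\sigma$-field generated by the variables $X_i\ind_{\{|X_i|>M\}}$, $i\le n$. It records the positions and values of the steps larger than $M$, and it decreases with $M$. The Radon--Nikodym derivative of the conditioning and its projections are
\[
L=\frac{\ind_{\{\Sigma_n=0\}}}{\P(\Sigma_n=0)},\qquad L_M=\E[L\mid\cA_M].
\]

\subsection{General results}

The first result concerns deterministic populations. Given real numbers $a\ne a'$ and $\alpha\in(0,1/2)$, let $\cG$ be the set of vectors of $\R^n$ having at least $\alpha n$ coordinates equal to $a$ and at least $\alpha n$ equal to $a'$.

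\begin{theorem}\label{t:perm}
There is a constant $C_0$, depending only on $a,a',\alpha$, with the following property. Let $M\ge1$. Suppose that $x,y\in\cG$ differ in at most $K$ coordinates, and that $|x_i|,|y_i|\le M$ whenever $x_i\neq y_i$. Then
\[
\W\big(\Pi(x),\Pi(y)\big)\le C_0\Big(M+\frac{KM^2}{\sqrt n}\Big).
\]
\end{theorem}

No bound is required on the common coordinates. Using the same permutation for $x$ and $y$ would only give an error of order $M\sqrt K$.

\begin{theorem}\label{t:gen}
For every centered lattice distribution $\cL$ of unit variance, there is a constant $C$ such that for every admissible $n$,
\[
\FM(\mu_n,\nu_n)\le\frac{C\beta_n}{\sqrt n},\qquad
\W(\mu_n,\nu_n)\le\frac{C}{\sqrt n}\Big(\beta_n+n\,\E\big[|X|\ind_{\{|X|>\sqrt n\}}\big]\Big).
\]
\end{theorem}

\begin{remark}
Both bounds tend to $0$, since $\E X^2<\infty$. The constant depends on the atoms of $\cL$, and not only on its moments. We do not claim that the bounds are attained for every $\cL$. We also leave open whether $\sqrt n\,\FM(\mu_n,\nu_n)$ converges under the assumption of Theorem \ref{t:third}.
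\end{remark}

\section{Proofs}\label{s:proofs}

The notation $u\lesssim v$ means $u\le Cv$. The constants are absolute in Lemmas \ref{l:skel}, \ref{l:gauss} and \ref{l:batch}. They depend on $a,a',\alpha$ in the proof of Theorem \ref{t:perm}, and only on $\cL$ from Section \ref{s:gen} on.

\subsection{Proof of Theorem \ref{t:perm}}

Let $N$ be a power of $2$. Arrange $N/2$ zeros and $N/2$ ones in uniform random order, and let $H(t)$ be the number of ones among the first $t$ entries, minus $t/2$. We call $H$ the \emph{binary bridge}. Let $G$ be a Brownian bridge on $[0,N]$ with variance $1/4$ per unit time.

We need three lemmas, which are proved after the theorem. The first says that on a coarse grid the binary bridge is Gaussian up to a bounded error.

\begin{lemma}\label{l:skel}
Let $N$ be large, and let $m$ be a power of $2$ with $N^{1/4}\le m\le N$. Set $\hat H=(H(im))_{1\le i\le N/m}$ and $\hat G=(G(im))_{1\le i\le N/m}$. Then $\W(\hat H,\hat G)\lesssim1$.
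\end{lemma}

The second says that a Gaussian walk hardly notices a compensated jump at a random time.

\begin{lemma}\label{l:gauss}
Let $Y=(Y_1,\dots,Y_k)$ be a random walk from $Y_0=0$ with centered Gaussian steps of variance $m/4$. Let $\iota\in\{1,\dots,k\}$ be independent of $Y$, with $\P(\iota=i)=\theta_i$, and set $\zeta=(\ind_{\{\iota\le l\}}-\P(\iota\le l))_{l\le k}$. If $z^2\le m$, then
\[
\W(Y+z\zeta,Y)\lesssim z^2\Big(\frac1m\sum_i\theta_i^2\Big)^{1/2}.
\]
\end{lemma}

The third combines them.

\begin{lemma}\label{l:batch}
Let $N$ be a large power of $2$, and let $K,M\ge1$ satisfy $KM\le\sqrt N$. Suppose that $y\in\R^n$ has at least $3N/2$ coordinates equal to $0$ and at least $N/2$ equal to $1$. Let $x$ be obtained from $y$ by replacing $K$ zeros by numbers $z_1,\dots,z_K\in[-M,M]$. Then $\W(\Pi(x),\Pi(y))\lesssim M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:perm}]
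The map $\Gamma$ is linear and vanishes on constant vectors. After an affine change of values, which multiplies $M$ by at most a constant, we may assume that $a=0$ and $a'=1$. We may also assume that $K\ge1$.

Using the same permutation for $x$ and $y$, \eqref{e:max} gives $\W(\Pi(x),\Pi(y))\lesssim M\sqrt K$. This proves the theorem when $n$ is bounded. For large $n$, let $N$ be the largest power of $2$ with $3N\le\alpha n$. The same bound proves the theorem when $M>\sqrt N$ or $K>\alpha n/2$.

In the remaining case, let $I=\{i:x_i\ne y_i\}$. Outside $I$ there are at least $\alpha n/2\ge3N/2$ zeros and as many ones. Split $I$ into at most $1+2KM/\sqrt N$ groups, each of size at most $\sqrt N/M$. Replace the coordinates of $x$ by $0$, one group at a time, and do the same for $y$. Both procedures end at the same vector. By Lemma \ref{l:batch} each replacement costs $O(M)$, and the triangle inequality concludes.
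\end{proof}

\begin{proof}[Proof of Lemma \ref{l:skel}]
We first describe one refinement of the grid. Let $\ell=kw$, where $w\ge N^{1/4}$ is even and $2\le k\le N^{1/20}$. Let $z$ be an integer with $|z|\le\sqrt\ell\log N$. Consider the symmetric walk with steps $\pm1/2$, conditioned to go from $0$ to $z$ in time $\ell$, and let $\lambda$ be the law on $\Z^{k-1}$ of its values at the times $w,2w,\dots,(k-1)w$. Let $\gamma$ be the corresponding law for Brownian motion of variance $1/4$, and $g$ its density. We claim that, for large $N$,
\begin{equation}\label{e:step}
\text{$\lambda$ and $\gamma$ have a coupling $(U,V)$ with }\ \P(\|U-V\|>1)\le\eta:=N^{-4}.
\end{equation}

For $y\in\Z^{k-1}$, put $y_0=0$, $y_k=z$, $d_i=y_i-y_{i-1}$ and $C_y=y+[-\frac12,\frac12)^{k-1}$. Let $\mathcal Y$ be the set of $y$ such that $|d_i|\le2\sqrt w\log N$ for all $i$. Each increment has mean $z/k$, and $|z|/k\le\sqrt w\log N$. Hoeffding's inequality and the Gaussian tail bound give
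\[
\lambda(\mathcal Y)\ge1-\eta,\qquad\gamma\Big(\bigcup_{y\in\mathcal Y}C_y\Big)\ge1-\eta .
\]
By Stirling's formula, for $|d|\le w/4$,
\[
2^{-w}\binom{w}{w/2+d}=\sqrt{\frac2{\pi w}}\,\exp\Big(-\frac{2d^2}{w}+O\Big(\frac1w+\frac{d^4}{w^3}\Big)\Big).
\]
Apply this to each increment and, with $\ell$ in place of $w$, to the endpoint. With $\delta=k(\log N)^4/w$, we get $\lambda(y)=g(y)e^{O(\delta)}$ on $\mathcal Y$. Next, for $y\in\mathcal Y$ and $y+u\in C_y$,
\[
\frac{g(y+u)}{g(y)}=\exp\Big(\sum_{i<k}c_iu_i+O(k/w)\Big),\qquad c_i=\frac4w(d_{i+1}-d_i).
\]
Here $|c_i|\le16\log N/\sqrt w$, and $\int_{-1/2}^{1/2}e^{cu}du=e^{O(c^2)}$. Integrating over the cube, we obtain
\[
\lambda(y)=\gamma(C_y)\,(1+O(\delta)),\qquad y\in\mathcal Y .
\]

Let $A\subset\Z^{k-1}$ and $p=\gamma(\bigcup_{y\in A}C_y)$. Applying the last estimate to $A$ and to its complement gives
\[
\lambda(A)\le p+C\delta\min(p,1-p)+\eta .
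\]
We use \eqref{e:iso} for the union of the cubes, with $r=C\delta/c$. Since
\[
\delta\sqrt\ell=k^{3/2}w^{-1/2}(\log N)^4\le N^{-1/20}(\log N)^4,
\]
we have $r\sqrt\ell\le1/2$ for large $N$. Hence $\lambda(A)\le\gamma(A^1)+\eta$, and Strassen's theorem proves \eqref{e:step}.

Now choose powers of two $N=\ell_0>\dots>\ell_s=m$, with $s\le20$ and successive ratios at most $N^{1/20}$. Suppose that $H$ and $G$ have been constructed on the grid of mesh $\ell=\ell_{j-1}$, and let $w=\ell_j$. Consider an interval $[t,t+\ell]$ of this grid, on which $H$ and $G$ have increments $z$ and $z'$. Draw $(U,V)$ from \eqref{e:step} if $|z|\le\sqrt\ell\log N$, and from $\lambda\otimes\gamma$ otherwise, independently for different intervals. Set
\[
H(t+iw)=H(t)+U_i,\qquad G(t+iw)=G(t)+V_i+\tfrac ik(z'-z).
\]
By the Markov property, both processes have the correct law on the finer grid. At a new point, $H-G$ equals $U_i-V_i$ plus a convex combination of its values at $t$ and $t+\ell$.

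By Hoeffding's inequality, $|z|>\sqrt\ell\log N$ has probability at most $\eta$. At most $20N$ intervals are used in all. Thus $\|\hat H-\hat G\|\le20$ outside an event of probability at most $40N^{-3}$. Since $\E\|\hat H-\hat G\|^2\lesssim N$, the Cauchy--Schwarz inequality shows that this event contributes $O(1)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gauss}]
Let $e^i=(\ind_{\{i\le l\}})_{l\le k}$ and $\bar e=\sum_i\theta_ie^i$, so that $\zeta=e^\iota-\bar e$. For $s\in[0,1]$, the law of $Y+sze^i$ has density
\[
\Lambda_i=\exp\Big(\frac{4sz}m(Y_i-Y_{i-1})-\frac{2s^2z^2}m\Big)
\]
with respect to that of $Y$. The $\Lambda_i$ are independent, with mean $1$ and variance $e^{4s^2z^2/m}-1\lesssim z^2/m$.

By mollification, it suffices to consider a smooth $1$-Lipschitz function $F$. Since $\sum_i\theta_i(e^i-\bar e)=0$,
\begin{align*}
\frac{d}{ds}\E F(Y+sz\zeta)&=z\sum_i\theta_i\,\E\big\langle\nabla F(Y+sze^i-sz\bar e),\,e^i-\bar e\big\rangle\\
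&=z\,\E\Big\langle\nabla F(Y-sz\bar e),\,\sum_i\theta_i(\Lambda_i-1)(e^i-\bar e)\Big\rangle .
\end{align*}
The $l$-th coordinate of the last sum is $D_l-\bar e_lD_k$, where $D_l=\sum_{i\le l}\theta_i(\Lambda_i-1)$. The gradient of $F$ has $\ell^1$ norm at most $1$. By Doob's inequality, the derivative is bounded in absolute value by
\[
2|z|\,\E\max_l|D_l|\lesssim|z|\Big(\frac{z^2}m\sum_i\theta_i^2\Big)^{1/2}.
\]
Integration over $s\in[0,1]$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:batch}]
Choose $N$ zero coordinates of $y$, including the $K$ modified ones, and call them \emph{host} coordinates. Among the others, choose $N/2$ zeros and $N/2$ ones, and call them \emph{binary} coordinates. In the permutations of $x$ and $y$, we use the same set $P$ of positions for the binary coordinates, the same set $Q$ for the host coordinates, and the same position for each remaining coordinate. We call these common data the \emph{layout}.

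Given the layout, the permutation of $x$ is described by a binary bridge $H$, read along $P$, and by the positions $u=(u_1,\dots,u_K)$ of $z_1,\dots,z_K$. These positions are drawn without replacement from $Q$, independently of $H$. The permutation of $y$ is described by a binary bridge $H'$. We are free to choose the coupling of $(H,u)$ with $H'$.

Put $p(j)=|P\cap[1,j]|$, $q(j)=|Q\cap[1,j]|$ and $Z=\sum_rz_r$, so that $|Z|\le\sqrt N$. The difference between the two paths at time $j$ is
\begin{equation}\label{e:diff}
(H-H')(p(j))+V_u(j)+Z\Big(\frac{q(j)}N-\frac jn\Big),\qquad
V_u(j)=\sum_{r\le K}z_r\Big(\ind_{\{u_r\le j\}}-\frac{q(j)}N\Big).
\end{equation}
The third term equals $\frac ZN(\Gamma\ind_Q)_j$. By \eqref{e:max}, its uniform norm has bounded expectation.

We construct $u$ from independent uniform elements $v_1,\dots,v_K$ of $Q$. We set $u_r=v_r$ unless this position is already taken, in which case we draw $u_r$ uniformly among the free ones. Then $\P(u_r\ne v_r)\le K/N$, and
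\[
\E\|V_u-V_v\|\le MK^2/N\le M .
\]
It remains to couple $(H,v)$ with $H'$ so that $\E\max_j|(H-H')(p(j))+V_v(j)|\lesssim M$.

Let $m$ be the smallest power of $2$ with $m\ge\max(M^2,N^{1/4})$. Then $m\le N$, and we set $k=N/m$. Let $j_0=0$ and $j_k=n$, and for $0<i<k$ let $j_i$ be the $im$-th element of $P$. The block $I_i=(j_{i-1},j_i]$ contains exactly $m$ elements of $P$. Put $\theta_i=|Q\cap I_i|/N$.

If some $\theta_i$ exceeds $3/k$, then some $4m$ consecutive elements of $P\cup Q$ include at most $m$ elements of $P$. By Hoeffding's inequality, this has probability at most $2Ne^{-m/2}$. For such layouts we take $H'=H$. Since $\|V_v\|\le\sqrt N$, they contribute $O(1)$. From now on we fix a layout with $\theta_i\le3/k$ for all $i$.

The vector $\hat V=(V_v(j_i))_{i\le k}$ equals $\sum_rz_r\zeta_r$, where the $\zeta_r$ are independent copies of the vector $\zeta$ of Lemma \ref{l:gauss}. Adding a common independent vector does not increase $\W$. Applying that lemma once for each $r$, we get
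\[
\W(Y+\hat V,Y)\lesssim\frac{KM^2}{\sqrt{km}}\le M .
\]
The linear map $\omega\mapsto(\omega_i-\frac ik\omega_k)_{i\le k}$ has norm at most $2$. It sends $Y$ to a copy of $\hat G$, and it fixes $\hat V$. Thus $\W(\hat G+\hat V,\hat G)\lesssim M$, with independent summands. Two applications of Lemma \ref{l:skel} now give $\W(\hat H+\hat V,\hat H')\lesssim M$. Hence there is a joint law of $(\hat H,v,\hat H')$, with $\hat H$ independent of $v$, such that
\[
D=\|\hat H+\hat V-\hat H'\|\quad\text{satisfies}\quad\E D\lesssim M .
\]

The vectors $\hat H$ and $\hat H'$ prescribe the number of ones in each block. For each block, draw an independent uniform ordering of its $m$ binary positions. For both bridges, place the ones at the first positions of this ordering. Then $H$ and $H'$ are binary bridges, $H$ is independent of $v$, and $H-H'$ is monotone on each interval $[(i-1)m,im]$.

Let $K_i$ be the number of indices $r$ with $v_r\in I_i$. The oscillation of $V_v$ on $[j_{i-1},j_i]$ is at most $MK_i+|Z|\theta_i$. By monotonicity,
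\[
\max_j\big|(H-H')(p(j))+V_v(j)\big|\le D+M\max_iK_i+3m/\sqrt N .
\]
We have $m\le2\max(M^2,N^{1/4})$ and $M\le\sqrt N$, so the last term is at most $6M$. For the same reasons, and because $K\le\sqrt N/M$,
\[
\E\max_iK_i\le2+\E\sum_i\binom{K_i}3\le2+\frac{9K^3}{k^2}\le2+\frac{9m^2}{M^3\sqrt N}\le38 .
\]
Each term of \eqref{e:diff} has now been accounted for.
\end{proof}

\subsection{Proof of Theorem \ref{t:gen}}\label{s:gen}

Fix two distinct atoms $a,a'$ of $\cL$, and $\alpha>0$ smaller than both of their probabilities. This defines $\cG$ and $C_0$. Fix $M_0\ge1$ so large that the atoms in $[-M_0,M_0]$ already have span $h$, and that for all $M\ge M_0$,
\[
\E\big[X^2\ind_{\{|X|>M\}}\big]\le\tfrac14,\qquad\tfrac12\le\mathrm{Var}\big(X\,\big|\,|X|\le M\big)\le2 .
\]
In particular $\P(|X|>M_0)\le1/4$. Let $\cE$ be the event that $\bX\in\cG$ and that at least $n/2$ of the steps lie in $[-M_0,M_0]$. Then $\P(\cE^c)\lesssim e^{-cn}$.

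By \eqref{e:llt}, $L\lesssim\sqrt n$ and $L_M\lesssim\sqrt n$. All the variables considered below have an $L^2$ norm bounded by a fixed power of $n$. Their expectations on $\cE^c$ are therefore exponentially small, and we absorb them in the other error terms.

\begin{lemma}\label{l:dens}
For large admissible $n$ and $M_0\le M\le\sqrt n$, we have $L_M\lesssim1$ on $\cE$, and
\begin{equation}\label{e:up}
\E|L_M-1|\lesssim s_n(M)+\beta_n(M)/\sqrt n .
\end{equation}
If $\cL$ is symmetric, then also
\begin{equation}\label{e:low}
s_n(M)\lesssim\E|L_M-1|+\beta_n(M)/\sqrt n .
\end{equation}
\end{lemma}

The lemma is proved after the theorem.

\begin{proof}[Proof of Theorem \ref{t:gen}]
We may assume that $n$ is large. Identify $\omega\in\R^n$ with the piecewise affine function equal to $0$ at $0$ and to $\omega_j$ at $j/n$. Given a $1$-Lipschitz function $F$, define
\[
\Phi(x)=\sqrt n\int\big(F(\omega/\sqrt n)-F(0)\big)\,\Pi(x)(d\omega).
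\]
This function is symmetric and satisfies $|\Phi(x)-\Phi(y)|\le\W(\Pi(x),\Pi(y))$. By \eqref{e:max}, $|\Phi(x)|\lesssim|x|_2$. The steps are exchangeable with and without conditioning, so
\[
\sqrt n\Big(\int F\,d\mu_n-\int F\,d\nu_n\Big)=\E[\Phi(\bX)(L-1)] .
\]
Let $M_j=2^jM_0$, and let $J$ be the largest index with $M_J\le\sqrt n$. The right-hand side equals $A_1+\sum_{0\le j<J}A_{2,j}+A_3$, where
\[
A_1=\E[\Phi(\bX)(L-L_{M_0})],\quad
A_{2,j}=\E[\Phi(\bX)(L_{M_j}-L_{M_{j+1}})],\quad
A_3=\E[\Phi(\bX)(L_{M_J}-1)].
\]
Put $\epsilon_j=s_n(M_j)+\beta_n/\sqrt n$. Since $s_n$ is nonincreasing,
\begin{equation}\label{e:sum}
\sum_{j=0}^JM_j\epsilon_j\le2\int_0^{\sqrt n}s_n(x)\,dx+2\beta_n=4\beta_n .
\end{equation}

We start with $A_1$. Let $\bX'$ be a conditionally independent copy of $\bX$ given $\cA_{M_0}$. Then $\E[f(\bX')L]=\E[f(\bX)L_{M_0}]$ for integrable $f$, so that $A_1=\E[(\Phi(\bX)-\Phi(\bX'))L]$. Define
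\[
D(x)=\sum_v\big|\#\{i:x_i=v\}-n\P(X=v)\big|,
\]
where $v$ ranges over the finitely many atoms in $[-M_0,M_0]$. A suitable permutation of $\bX'$ differs from $\bX$ in at most $D(\bX)+D(\bX')$ coordinates, all bounded by $M_0$. Theorem \ref{t:perm} gives
\[
|A_1|\lesssim1+n^{-1/2}\big(\E[D(\bX)L]+\E[D(\bX)L_{M_0}]\big).
\]
The second expectation is $O(\sqrt n)$, because $\E D(\bX)\lesssim\sqrt n$ and $L_{M_0}\lesssim1$ on $\cE$. For the first, bound $D(\bX)$ by the sum of the analogous quantities for the two halves of $\bX$. By \eqref{e:llt}, the conditional expectation of $L$ given either half is bounded. So this expectation is also $O(\sqrt n)$, and $|A_1|\lesssim1\lesssim\beta_n$.

We turn to $A_{2,j}$. Write $M=M_{j+1}$ and $\Lambda=L_{M_j}-L_M$. The variable $\Lambda$ is $\cA_{M_j}$-measurable, and $\E[\Lambda\mid\cA_M]=0$. By Lemma \ref{l:dens} it is bounded on $\cE$, and
\begin{equation}\label{e:lambda}
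\E|\Lambda|\lesssim\epsilon_j,\qquad\E\Lambda^2\lesssim\epsilon_j .
\end{equation}
Given $\cA_M$, the vector $\bX$ ranges over a finite set $\Omega$: the steps larger than $M$ are fixed, and the others are atoms in $[-M,M]$. Let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. For $x\in\Omega$, set
\[
\Psi(x)=\min_{y\in\Omega\cap\cG}\Big(\Phi(y)+\frac{C_0M^2}{\sqrt n}\,d(x,y)\Big),
\]
with $\Psi=0$ if $\Omega\cap\cG$ is empty. Then $|\Psi(\bX)|\lesssim|\bX|_2+n^{3/2}$. Within $\Omega$, changing one coordinate changes $\Psi$ by at most $C_0M^2/\sqrt n$. By Theorem \ref{t:perm}, $\Phi-C_0M\le\Psi\le\Phi$ on $\Omega\cap\cG$. Hence
\[
\big|\E[(\Phi(\bX)-\Psi(\bX))\Lambda]\big|\lesssim M\epsilon_j .
\]

Let $\Psi'=\E[\Psi(\bX)\mid\cA_{M_j}]$. Given $\cA_M$, it is a function of the independent variables $\xi_i=X_i\ind_{\{|X_i|>M_j\}}$, where $i$ ranges over the indices with $|X_i|\le M$. Changing one $\xi_i$ changes the conditional law of only one coordinate of $\bX$, so it changes $\Psi'$ by at most $C_0M^2/\sqrt n$. Each $\xi_i$ is nonzero with conditional probability at most $2\P(|X|>M_j)$. The Efron--Stein inequality gives
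\[
\mathrm{Var}(\Psi'\mid\cA_M)\lesssim M^4\,\P(|X|>M_j)\lesssim M^2s_n(M_j).
\]
By \eqref{e:lambda} and the Cauchy--Schwarz inequality,
\[
\big|\E[\Psi(\bX)\Lambda]\big|=\big|\E\big[(\Psi'-\E[\Psi'\mid\cA_M])\Lambda\big]\big|\lesssim M\epsilon_j .
\]
Thus $|A_{2,j}|\lesssim M_j\epsilon_j$, and \eqref{e:sum} gives $\sum_j|A_{2,j}|\lesssim\beta_n$.

It remains to bound $A_3$. If $|F|\le1$, then $|\Phi|\le2\sqrt n\le4M_J$. By \eqref{e:up} and \eqref{e:sum}, $|A_3|\lesssim M_J\epsilon_J\lesssim\beta_n$. This proves the bound on $\FM$. For unbounded $F$, we use
\[
|\Phi(\bX)|\lesssim\Big(\sum_iX_i^2\ind_{\{|X_i|\le M_J\}}\Big)^{1/2}+\sum_i|X_i|\ind_{\{|X_i|>M_J\}} .
\]
Given $\cA_{M_J}$, the first term has conditional expectation $O(\sqrt n)$, so it again contributes $O(\beta_n)$. Since $L_{M_J}\lesssim1$ on $\cE$, the second contributes at most a constant times
\[
1+n\,\E\big[|X|\ind_{\{|X|>\sqrt n/2\}}\big]\le1+4\beta_n+n\,\E\big[|X|\ind_{\{|X|>\sqrt n\}}\big].
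\]
This proves the bound on $\W$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dens}]
Let $\bar x$ and $\sigma^2$ be the mean and variance of $X$ given $|X|\le M$. Let $\varphi$ be the characteristic function of $X-\bar x$ under the same conditioning. Let $m$ be the number of steps with $|X_i|\le M$, and set
\[
R=\E[\Sigma_n\mid\cA_M]=\sum_{i\le n}\eta_i,\qquad\eta_i=X_i\ind_{\{|X_i|>M\}}+\bar x\,\ind_{\{|X_i|\le M\}} .
\]
The $\eta_i$ are independent copies of a centered variable $\eta$ with $\E\eta^2\le1$. Since $\Sigma_n\in h\Z$, Fourier inversion gives
\[
\P(\Sigma_n=0\mid\cA_M)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{itR}\varphi(t)^m\,dt .
\]
By the choice of $M_0$, for $|t|\le\pi/h$ and uniformly in $M$,
\[
1-|\varphi(t)|^2\ge\sum_{|v|,|v'|\le M_0}\P(X=v)\P(X=v')\big(1-\cos(t(v-v'))\big)\gtrsim t^2 .
\]
Moreover $\E[|X|^3\ind_{\{|X|\le M\}}]\le\beta_n(M)$, so Taylor's formula gives $|\varphi(t)-e^{-\sigma^2t^2/2}|\lesssim\beta_n(M)|t|^3$. On $\cE$ we have $m\ge n/2$, and therefore
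\[
\big|\varphi(t)^m-e^{-m\sigma^2t^2/2}\big|\lesssim n\beta_n(M)|t|^3e^{-cnt^2},\qquad|t|\le\pi/h .
\]
The Gaussian integral over $|t|>\pi/h$ is exponentially small. Integrating, we find that on $\cE$,
\begin{equation}\label{e:g}
g:=\frac{\sqrt{2\pi n}}h\,\P(\Sigma_n=0\mid\cA_M)=\sqrt{\frac n{m\sigma^2}}\;e^{-R^2/(2m\sigma^2)}+O\Big(\frac{\beta_n(M)}{\sqrt n}\Big).
\end{equation}
We have $L_M=g/\E g$. The number $\E g$ does not depend on $M$, and it tends to $1$ by \eqref{e:llt}. Since $\beta_n(M)\le\sqrt n$, it follows that $L_M\lesssim1$ on $\cE$.

Set $\tau=\sigma^2\E m\in[n/4,2n]$ and $U=1-e^{-R^2/(2\tau)}$. The function $w\mapsto w^{-1/2}e^{-r/w}$ is Lipschitz on $[1/4,2]$, uniformly in $r\ge0$, and $\E|m-\E m|\le\sqrt n$. Replacing $m\sigma^2$ by $\tau$ in \eqref{e:g} thus costs $O(n^{-1/2})$ in expectation, and
\begin{equation}\label{e:U}
\E|L_M-1|=\frac{\sqrt{n/\tau}}{\E g}\;\E|U-\E U|+O\Big(\frac{\beta_n(M)}{\sqrt n}\Big).
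\end{equation}

To prove \eqref{e:up}, put $\tilde\eta=\eta\ind_{\{|\eta|\le\sqrt n\}}$. Since $\eta$ is centered, the Cauchy--Schwarz inequality gives $(\E\tilde\eta)^2\le\P(|\eta|>\sqrt n)$. Hence
\[
\E U\lesssim\E\Big[\frac{R^2}n\wedge1\Big]\le n\P(|\eta|>\sqrt n)+\E\tilde\eta^2+n(\E\tilde\eta)^2\le2\,\E[\eta^2\wedge n]\le2s_n(M)+2\bar x^2 .
\]
In the same way, $\bar x^2\le2\P(|X|>M)\le2s_n(M)$. As $\E|U-\E U|\le2\E U$, \eqref{e:up} follows from \eqref{e:U}.

Now let $\cL$ be symmetric. We may assume that $\P(|X|>M)>0$. Then $\bar x=0$, and the characteristic function $\psi$ of $\eta$ satisfies $\psi\ge1-2\P(|X|>M)\ge0$. Also $0<\E U\le n\E\eta^2/(2\tau)\le1/2$. Define $r>0$ by $1-e^{-r^2/(2\tau)}=\E U$. We have $\E\cos(\pi R/r)=\psi(\pi/r)^n\ge0$, while the cosine is at most $-1/2$ on the event $\{2r/3\le|R|\le4r/3\}$. This event therefore has probability at most $2/3$. Outside it, $|U-\E U|\gtrsim\E U$, because $r^2/(2\tau)\le\log2$. Thus
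\[
\E|U-\E U|\gtrsim\E U .
\]

Finally, $\E U=\E[1-\psi(\xi/\sqrt\tau)^n]$ for a standard normal variable $\xi$. When $|\xi|\le1$, the quantity $n(1-\psi(\xi/\sqrt\tau))$ is at most $2$, so $1-\psi(\xi/\sqrt\tau)^n$ is at least a constant times this quantity. Since $\int_0^1(1-\cos ty)\,dt\gtrsim y^2\wedge1$, we obtain
\[
\E U\gtrsim n\,\E\big[(\eta^2/\tau)\wedge1\big]\gtrsim s_n(M).
\]
Together with \eqref{e:U}, this proves \eqref{e:low}.
\end{proof}

\subsection{Proof of Theorem \ref{t:third}}\label{s:third}

\begin{proof}[Proof of Theorem \ref{t:third}]
Both $\beta_n$ and $n\E[|X|\ind_{\{|X|>\sqrt n\}}]$ are at most $\E|X|^3$. The upper bound follows from Theorem \ref{t:gen}.

The lower bound does not use the third moment. Let $\bX^0$ have the law of $\bX$ given $\Sigma_n=0$. Every coupling of $\nu_n$ and $\mu_n$ lifts to a coupling of $\bX$ and $\bX^0$. By duality,
\begin{equation}\label{e:dual}
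\sqrt n\,\FM(\mu_n,\nu_n)=\inf\E\big[\Delta\wedge2\sqrt n\big],\qquad\Delta=\|\Gamma\bX-\Gamma\bX^0\|,
\end{equation}
where the infimum is over these couplings. The $j$-th coordinate of $\Gamma\bX-\Gamma\bX^0$ belongs to $h\Z-j\Sigma_n/n$. If $\Sigma_n\ne0$, then $|\Sigma_n|\ge h$, so one of the numbers $j|\Sigma_n|/n$ lies within $|\Sigma_n|/n$ of $h/2$. In that case $\Delta\ge h/2-|\Sigma_n|/n$. For large $n$, \eqref{e:llt} now gives
\[
\E\big[\Delta\wedge2\sqrt n\big]\ge\frac h2\,\P(\Sigma_n\ne0)-\frac{\E|\Sigma_n|}n\ge\frac h2-\frac C{\sqrt n}.
\]
Small values of $n$ are covered by increasing $C$.
\end{proof}

\subsection{Proof of Theorem \ref{t:rv}}

\begin{proof}[Proof of Theorem \ref{t:rv}]
Let $t_n=n\P(|X|>\sqrt n)$, which tends to $0$. By Karamata's theorem,
\[
\beta_n=\int_0^{\sqrt n}3x^2\,\P(|X|>x)\,dx\sim\frac{3}{3-p}\sqrt n\,t_n,\qquad
n\,\E\big[|X|\ind_{\{|X|>\sqrt n\}}\big]\sim\frac p{p-1}\sqrt n\,t_n .
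\]
Theorem \ref{t:gen} gives the upper bounds.

For the lower bound, fix $A>0$ and define
\[
j_n(\omega)=\max_{i\le n}\Big|\omega\Big(\frac in\Big)-\omega\Big(\frac{i-1}n\Big)\Big|,\qquad F(\omega)=1\wedge\frac{(j_n(\omega)-A)_+}2 .
\]
The function $F$ is $1$-Lipschitz and bounded by $1$. We have
\[
\sqrt n\,j_n(TS_n)\ge\tfrac12\big(\max_i|X_i|-\min_i|X_i|\big),\qquad\P\big(\min_i|X_i|>\sqrt n\big)\le n^{-n}.
\]
Hence
\[
\int F\,d\nu_n\ge\P\big(\max_i|X_i|>(2A+5)\sqrt n\big)-n^{-n}=\big((2A+5)^{-p}+o(1)\big)\,t_n .
\]
On the other hand, a union bound and \eqref{e:llt} give
\[
\int F\,d\mu_n\le n\P(|X|>A\sqrt n)\sup_{|y|>A\sqrt n}\frac{\P(\Sigma_{n-1}=y)}{\P(\Sigma_n=0)}\le\big(A^{-p}e^{-A^2/2}+o(1)\big)\,t_n .
\]
For large $A$ we have $(2A+5)^{-p}>A^{-p}e^{-A^2/2}$. Thus $\FM(\mu_n,\nu_n)\gtrsim t_n$ for large admissible $n$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lac}}

\begin{proof}[Proof of Theorem \ref{t:lac}]
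The upper bound is Theorem \ref{t:gen}. For the lower bound, take any coupling in \eqref{e:dual}, and let $M_0\le M\le\sqrt n$. The total variation distance between the free and conditioned laws on $\cA_M$ is $\frac12\E|L_M-1|$. With at least this probability, there is an index $i$ such that $X_i\ne X_i^0$ and $\max(|X_i|,|X_i^0|)>M$. The form of the support then forces $|X_i-X_i^0|>M/2$.

We have $|X_i-X_i^0-\Sigma_n/n|\le2\Delta$, and $\P(|\Sigma_n|/n\ge M/4)\le16/n$. By \eqref{e:low}, there are therefore constants $c_1,C_1>0$ such that
\[
\P(\Delta\ge M/8)\ge c_1s_n(M)-C_1\beta_n(M)/\sqrt n .
\]
Let $\epsilon=\min(1,c_1/(4C_1))$. Apply this inequality with $M=M_j=2^jM_0$, multiply by $M_j$, and sum over the indices with $M_j\le\epsilon\sqrt n$. For these indices,
\[
\sum_jM_j\ind_{\{\Delta\ge M_j/8\}}\le16\,(\Delta\wedge2\sqrt n),\qquad
\sum_jM_js_n(M_j)\ge\beta_n(\epsilon\sqrt n)-M_0,\qquad
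\sum_jM_j\le2\epsilon\sqrt n .
\]
By concavity, $\beta_n(\epsilon\sqrt n)\ge\epsilon\beta_n$. We conclude that
\[
16\,\E\big[\Delta\wedge2\sqrt n\big]\ge(c_1-2C_1\epsilon)\,\beta_n(\epsilon\sqrt n)-c_1M_0\ge\tfrac12c_1\epsilon\,\beta_n-c_1M_0 .
\]
Thus $\beta_n\lesssim1+\sqrt n\,\FM(\mu_n,\nu_n)$. The lower bound of Section \ref{s:third} gives $\sqrt n\,\FM(\mu_n,\nu_n)\ge h/4$ for large $n$, so the additive constant can be dropped. Finally, $\beta_n$ increases to $\E|X|^3$, which gives the last assertion.
\end{proof}

\end{document}
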